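\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\IF}{\mathrm{IF}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\title{\textsc{Privacy from the gross-error sensitivity: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy and robust statistics both limit the effect of one observation
on a statistical analysis. \citet{am} connected them through a mechanism that adds to
an M-estimator Gaussian noise proportional to its empirical gross-error sensitivity.
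We give a short, self-contained proof of his privacy theorem. A single matrix
inequality shows that replacing one observation moves the estimator by a small
fraction of the noise level, and changes the noise level by a small fraction of
itself. It then suffices to compare two normal densities. The smooth sensitivity is
never used. The argument also fills a gap in the original proof and gives explicit
values for the unspecified constants in the sample size requirement. Examples show
that these constants cannot be universal.
\end{abstract}

\section{Introduction}

Differential privacy asks that the law of a released statistic be nearly unchanged
when the record of one individual is replaced \citep{dmns}. It is usually achieved
by adding noise, and one would like to add little noise when the statistic is stable
at the data in hand. For M-estimators the classical measure of stability is the
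gross-error sensitivity \citep{hampel}. The main theorem of \citet[Theorem~1]{am}
states that, once the sample is large enough, this quantity can be evaluated at the
empirical distribution and used to scale Gaussian noise.

The original proof compares the gross-error sensitivity with the smooth sensitivity
of \citet{nrs}, which is a supremum over all data sets. The comparison takes seven
lemmas (Lemmas 1, 2 and 7--11 of the arXiv version, whose numbering we follow). It
passes through fixed scale influence functions, Kolmogorov neighborhoods of radius
of order $n^{-1/2}$, a separate bound for distant data sets, and Neumann series.
Here we show that it is enough to look at the two data sets that appear in the
definition of privacy.

\subsection{Our contribution}

Our starting point is that the gross-error sensitivity $\gamma$ controls its own
variation. Replacing one observation moves the estimator by about $2\gamma/n$ at
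most, and multiplies the Jacobian of the estimating equation by $I+O(1/n)$. Each of
these changes the influence function by $O(\gamma/n)$. Hence $\gamma$ changes by a
factor $1+O(1/n)$. This leads to the following contributions.
\begin{enumerate}
\item[(a)] We prove the privacy theorem, for the same mechanism and the same
$(\varepsilon,\delta)$, from two elementary lemmas. No result from the privacy or
robustness literature is invoked.
\item[(b)] We supply a missing step. The original proof concludes from the fact that
the noise is scaled to an upper bound on the smooth sensitivity. However, the result
of \citet{nrs} requires the upper bound itself to vary slowly between neighboring
data sets, since otherwise the noise level can reveal a record. We prove this slow
variation directly, and the comparison with the smooth sensitivity then becomes
unnecessary.
\item[(c)] We make the statement precise. We give values for its unspecified
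constants and list the regularity conventions that its original proof uses. We show
that the statement is false if the constants are taken to be universal, or if any
one of the conventions is dropped.
\end{enumerate}

\subsection{Related work}

The use of robust estimators for private release goes back to \citet{dl}.
\citet{ch} related the smooth sensitivity to the gross-error sensitivity, and the
proof in \citet{am} extends their argument. We know of no other proof of that
theorem. The closest later work is that of \citet{adt}, who bound the local
sensitivity of M-estimators by quantities of influence function type and study the
stability of these quantities under the change of one observation. Their mechanisms
are different, as they first certify a bound on an eigenvalue of the Hessian
privately.

The tools we use are classical. Our bound on the displacement of the estimator is of
Newton--Kantorovich type; see \citet{yj} and \citet[Theorem~2.1]{kuchi}. Our
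decomposition of the difference of two influence functions is the one in
\citet[Lemmas~9 and~11]{am}. We rearrange it so that both terms are bounded by
multiples of a gross-error sensitivity and no inverse has to be expanded. The
comparison of normal laws with nearby means and scales is due to \citet{nrs}, and
R\'enyi divergence versions appear in \citet{bdrs} and \citet{hmb}. We prove the
version that we need.

\subsection{Organization of the paper}

Section 2 recalls the definitions. Section 3 contains the assumptions, the theorem
and the examples, and Section 4 concludes. The complete proof is in Appendix A.
Appendix B gives two variants of the assumptions and is not needed for the theorem.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms,
$d_\infty$ for the Kolmogorov distance, $\Delta_x$ for the point mass at $x$ and
$\Phi$ for the standard normal distribution function. The symbols $\lambda_{\min}$
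and $\lambda_{\max}$ are the extreme eigenvalues of a positive definite matrix, read
as singular values if it is not symmetric. Thus $\|M^{-1}\|=1/\lambda_{\min}(M)$.

\section{Preliminaries}

\subsection{Differential privacy}

A data set $\cD\in\mathfrak X^n$, with $\mathfrak X\subset\RR^m$, is identified with
its empirical distribution $F_n$. Two data sets are \emph{neighbors} if one is
obtained from the other by replacing a single observation.

\begin{definition}
A randomized map $A$ is \emph{$(\varepsilon,\delta)$-differentially private} if
\begin{equation}\label{dp}
\PP\{A(F_n)\in\cO\}\le e^{\varepsilon}\,\PP\{A(F_n')\in\cO\}+\delta
\end{equation}
whenever $F_n$ and $F_n'$ are neighbors and $\cO$ is measurable.
\end{definition}

\subsection{M-estimators and robust statistics}

Let $\Theta\subset\RR^p$ and $\Psi:\mathfrak X\times\Theta\to\RR^p$, and write
$\dot\Psi$ for the derivative of $\Psi$ in $\theta$. An M-functional $T$ assigns to a
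distribution $G$ a root of the equation $\EE_G[\Psi(X,\theta)]=0$. We put
$M_G=-\EE_G[\dot\Psi(X,T(G))]$ and denote by $\theta_0$ the value of $T$ at the model
distribution $F$. The influence function and the gross-error sensitivity of $T$ are
\[
\IF(x;T,G)=M_G^{-1}\Psi(x,T(G)),\qquad
\gamma(T,G)=\sup_{x\in\mathfrak X}\|\IF(x;T,G)\|.
\]

\section{Differentially private estimation}

\subsection{Assumptions}

We work under the three conditions of \citet{am}, in which $\Psi$ may depend on $n$.

\begin{condition}\label{c1}
For each $x$, the derivative $\dot\Psi(x,\cdot)$ exists almost everywhere. There are
$K_n,L_n>0$ with $\|\Psi\|\le K_n$ and $\|\dot\Psi\|\le L_n$ on
$\mathfrak X\times\Theta$.
\end{condition}

\begin{condition}\label{c2}
The matrix $M_F$ is positive definite, and every data set $G_n$ of size $n\ge N_0$
satisfies $0<b\le\lambda_{\min}(M_{G_n})\le\lambda_{\max}(M_{G_n})\le B<\infty$.
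\end{condition}

\begin{condition}\label{c3}
For some positive $r_1,r_2,r_3,C_1,C_2$, the inequalities
\begin{align*}
\|\EE_{F_n}[\dot\Psi(X,\theta)]-\EE_{G_n}[\dot\Psi(X,\theta)]\|
&\le C_1d_\infty(F_n,G_n),\\
\|\EE_{F_n}[\dot\Psi(X,\theta)]-\EE_{F_n}[\dot\Psi(X,T(F_n))]\|
&\le C_2\|\theta-T(F_n)\|
\end{align*}
hold if $d_\infty(F_n,G_n)\le r_1$, $\|\theta-T(F_n)\|\le r_2$ and
$\|\theta-\theta_0\|\le r_3$.
\end{condition}

Throughout, these conditions are understood with three conventions, all of which the
original proof relies on.
\begin{enumerate}
\item[(A)] The set $\Theta$ is convex, and $\Psi(x,\cdot)$ is the integral of
$\dot\Psi(x,\cdot)$ along segments. This is the Taylor formula used in
\citet[Lemmas~9 and~11]{am}.
\item[(B)] The root $T((1-t)F_n+tF_n')$ is continuous in $t\in[0,1]$ when $F_n$ and
$F_n'$ are neighbors. \citet[Lemma~7]{am} uses more, namely that this path is the
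integral of its derivative.
\item[(C)] The roots in (B) lie within distance $r_3\le\infty$ of $\theta_0$, so that
Condition~\ref{c3} applies to them. \citet[Appendix~B]{am} uses Condition~\ref{c3}
with $r_3=\infty$.
\end{enumerate}

\subsection{The privacy guarantee}

The mechanism proposed by \citet{am} is
\begin{equation}\label{mech}
A_T(F_n)=T(F_n)+\gamma(T,F_n)\frac{5\sqrt{2\log(n)\log(2/\delta)}}{\varepsilon n}\,Z,
\qquad Z\sim N_p(0,I).
\end{equation}
We abbreviate
\[
\ell=\log(2/\delta),\qquad \xi=\frac{\varepsilon}{4(p+2\ell)},\qquad
\lambda=\lambda_{\min}(M_{F_n}),\qquad \kappa=\frac{\lambda_{\max}(M_{F_n})}{b}.
\]
His theorem asserts privacy for $n\ge\max\{N_0,N_1,N_2\}$, where, for some constants
$C$ and $C'$,
\[
N_1=\frac{1}{C^2m\ell}\Big(1+\frac{\log\kappa}{\xi}\Big)^2,\qquad
N_2=(C')^2m\ell R_0^2,\qquad
R_0=\frac{2L_n}{b}+\frac{C_1+C_2K_n/b}{\lambda}.
\]
Our proof involves only the smaller quantity $R=(2L_n+C_2K_n/b)/\lambda$. Since
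$b\le\lambda\le L_n$, we have $2\le R\le R_0$.

\begin{theorem}\label{main}
Let $\varepsilon>0$ and $\delta\in(0,1)$, and assume Conditions \ref{c1}--\ref{c3}.
Then $A_T$ is $(\varepsilon,\delta)$-differentially private if
\begin{equation}\label{size}
n\ge\max\Big\{N_0,\ \frac{3R}{\xi},\ 30R,\ e^{\varepsilon/\ell},\
\frac{3K_n}{br_2}\Big\}.
\end{equation}
In particular, this is the case if $n\ge\max\{N_0,N_1,N_2\}$, where $C>0$ is
arbitrary and
\begin{equation}\label{const}
C'\ge\max\bigg\{5,\ e^{\varepsilon},\ \sqrt{\frac{b}{C_2r_2}},\
\min\Big(\frac{3C}{\log\kappa},\ 5\sqrt{\frac p\varepsilon}\Big)\bigg\},
\end{equation}
with $3C/\log\kappa=\infty$ when $\kappa=1$.
\end{theorem}

The second option in the minimum gives a value of $C'$ that is free of $n$,
$\delta$, $K_n$, $L_n$ and the data. If $\varepsilon\le1$ and $\kappa\ge e$, one can
take $C=1$ and $C'=\max\{5,\sqrt{b/(C_2r_2)}\}$, and $\kappa\ge e$ can always be
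arranged by replacing the lower bound $b$ with $b/e$. The original proof imposes
Conditions \ref{c2} and \ref{c3} on all distributions, and not only on data sets of
size $n$ \citep[Appendix~B]{am}. Under that assumption the terms involving $r_2$ can
be deleted from \eqref{size} and \eqref{const}; see Appendix B below.

\begin{remark}
As in the original statement, the sample size requirement involves $F_n$. We prove
that whenever $F_n$ satisfies it, \eqref{dp} holds in both directions between $F_n$
and each of its neighbors. Privacy follows when every data set satisfies it, which
can be checked without the data by replacing $\lambda$ with $b$ in \eqref{size}.
Alternatively, use the second option in \eqref{const} and multiply $C'$ by $B/b$.
This option does not use $N_1$, and $R_0$ varies by a factor of at most $B/b$, so it
is then enough that the requirement holds at a single data set.
\end{remark}

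\subsection{Examples}

Two examples explain the form of \eqref{const} and the role of the conventions. In
both, $p=m=1$, $\mathfrak X=\{0,1\}$ and $F$ is uniform. We compare the neighbors
$\cD=(0,\dots,0)$ and $\cD'=(1,0,\dots,0)$, and write $\sigma$ for the standard
deviation of $A_T(\cD)$.

\subsubsection*{Example 1: The constants cannot be universal}

Let $\Theta=[0,1]$ and $\Psi(x,\theta)=x-\theta$, so that $T(F_n)$ is the mean
$\bar x$. Conditions \ref{c1}--\ref{c3} and (A)--(C) hold with every constant equal
to one, and $\kappa=1$. Fix any $C$ and $C'$. Then $N_1=1/(C^2\ell)$ and
$N_2=16(C')^2\ell$ do not depend on $\varepsilon$. Take
$n=\lceil\max\{2,N_1,N_2\}\rceil$. The two outputs have laws $N(0,\sigma^2)$ and
$N(1/n,(1-1/n)^2\sigma^2)$, where $\sigma=5\sqrt{2\ell\log n}/(\varepsilon n)$.

As $\varepsilon\to0$, the difference between the probabilities that they give to
$\{y:|y|>\sigma\}$ tends to $2\{\Phi(n/(n-1))-\Phi(1)\}>1/(10n)$. Since
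$n=O(\log(2/\delta))$, this limit exceeds $\delta$ when $\delta$ is small, and then
\eqref{dp} fails for small $\varepsilon$. As $\varepsilon\to\infty$, the probability
of $\{y:y\le1/(2n)\}$ tends to one under $\cD$ and is at most
$\exp\{-\varepsilon^2/(400\ell\log n)\}$ under $\cD'$, so \eqref{dp} fails again.
Thus the constants must depend on $\varepsilon$ in both regimes.

\subsubsection*{Example 2: A noise level that reveals a record}

Let $\Theta=[0,1]$, $n\ge3$ and $\Psi(x,\theta)=x-g(\theta)$. Here $g$ is continuous,
$g(0)=0$, and $g$ has slope $2$ up to $1/(4n)$, slope $1/2$ from there to $3/(4n)$,
and slope $1$ afterwards. Again $T(F_n)=\bar x$, but now the gross-error sensitivity
is $1/2$ at $\cD$ and $1-1/n$ at $\cD'$. Take $\varepsilon=\delta=0.1$. The
probability of $\{y:|y|>\sigma\}$ is $\PP(|Z|>1)<0.32$ under $\cD$, and it tends to
$\PP(|Z|>1/2)>0.61$ under $\cD'$. Hence $A_T$ is not private for large $n$. This
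happens although $\gamma(T,F_n)\sqrt{\log n}/n$ exceeds the smooth sensitivity, which
equals $1/n$, at every data set.

Conditions \ref{c1}--\ref{c3} hold with $K_n=C_1=C_2=1$, $L_n=B=2$ and $b=1/3$, so
that $N_1$ and $N_2$ are bounded for fixed $C$ and $C'$. There are two useful choices
of radii. With $r_2=1/(5n)$ and $r_3=1$ all three conventions hold, so the dependence
on $r_2$ cannot be removed in general. With $r_2=r_3=1/5$ only (C) fails, so (C) is
needed.

To see that (A) is needed, change the single value $\Psi(1,0)$ to $1/2$ in Example 1
and keep $\dot\Psi=-1$. This produces the same two output laws as above. To see that
(B) is needed, take $\Theta=\RR$, $\Psi(x,\theta)=x/2-\sin\theta$ and the root
$\arcsin(\bar x/2)+2\pi\mathbf 1\{\bar x>0\}$. It moves by more than $2\pi$ from
$\cD$ to $\cD'$, while the noise tends to zero.

\section{Concluding remarks}

The mechanism \eqref{mech} is private because the gross-error sensitivity bounds both
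the displacement of the estimator and its own change. The proof does not use the
first inequality of Condition~\ref{c3}, and it uses the second only within distance
$3K_n/(bn)$ of the estimator. It also avoids the lower bound on $\gamma(T,F_n)$ in
terms of $K_n$ that enters the original proof. The argument concerns the exact
gross-error sensitivity in \eqref{mech}. If a data dependent upper bound is used in
its place, the slow variation of that bound has to be checked. We have not considered
the private tests of \citet[Section~4]{am}, for which the same question arises.

\appendix
\section{Proof of the main result}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
We combine Lemmas \ref{stab} and \ref{gauss} below. Let $F_n$ satisfy \eqref{size},
let $F_n'$ be a neighbor, and write $\gamma=\gamma(T,F_n)$ and
$\gamma'=\gamma(T,F_n')$. By \eqref{size} we have $\eta:=3R/n\le\min\{\xi,1/10\}$. As
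$2/(1-\eta)^2\le5/2$, Lemma~\ref{stab} gives
\begin{equation}\label{pair}
\min(\gamma,\gamma')\ge(1-\eta)\max(\gamma,\gamma'),\qquad
\|T(F_n')-T(F_n)\|\le\frac{5}{2n}\min(\gamma,\gamma').
\end{equation}
If the minimum is zero, the two outputs are the same constant. Otherwise the means of
the two outputs differ by at most $\mu=\varepsilon/(2\sqrt{2\ell\log n})$ times the
smaller of their standard deviations. Since $n\ge30R\ge60>e^4$, we have
$\mu\sqrt{2\ell}\le\varepsilon/4$. Since $\ell\log n\ge\varepsilon$, we have
$\mu^2\le\varepsilon/8$. Lemma~\ref{gauss} now gives \eqref{dp} in both directions.

It remains to deduce \eqref{size} from $n\ge\max\{N_0,N_1,N_2\}$ and \eqref{const}.
We have $n\ge(C')^2\ell R_0^2$, with $\ell>0.69$ and $R_0\ge R\ge2$. The first two
entries of \eqref{const} therefore give $n\ge30R$ and
$n\ge e^{2\varepsilon}\ge e^{\varepsilon/\ell}$. The third gives $n\ge3K_n/(br_2)$,
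because $R_0^2\ge4(2L_n/b)\,C_2K_n/(b\lambda)\ge8C_2K_n/b^2$. Finally, according to
which term attains the minimum in \eqref{const},
\[
n\ge\sqrt{N_1N_2}\ge\frac{C'\log\kappa}{C}\,\frac{R}{\xi}\ge\frac{3R}{\xi}
\qquad\text{or}\qquad
n\ge N_2\ge\frac{50p\ell R}{\varepsilon}\ge\frac{3R}{\xi},
\]
where the last step uses $p+2\ell\le4p\ell$.
\end{proof}

\begin{lemma}\label{stab}
Assume Conditions \ref{c1}--\ref{c3}. Suppose that $n\ge N_0$, $\eta:=3R/n\le1/10$
and $\rho:=3K_n/(bn)\le r_2$. Then every neighbor $F_n'$ of $F_n$ satisfies
\[
\|T(F_n')-T(F_n)\|\le\frac{2\gamma}{(1-\eta)n}
\qquad\text{and}\qquad
|\gamma'-\gamma|\le\eta\max(\gamma,\gamma'),
\]
where $\gamma=\gamma(T,F_n)$ and $\gamma'=\gamma(T,F_n')$.
\end{lemma}

\begin{proof}
By (C) we may replace $\Theta$ with its intersection with the ball
$\|\theta-\theta_0\|\le r_3$. Write $\hat\theta$, $M$, $\IF$ for the estimator, the
matrix $M_{F_n}$ and the influence function at $F_n$, and use primes at $F_n'$. Note
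that $\gamma,\gamma'\le K_n/b$. If $F_n'$ replaces the observation $y$ by $z$, put
\[
G_t=F_n+\frac tn(\Delta_z-\Delta_y),\qquad
J_t(\theta)=I+M^{-1}\EE_{G_t}[\dot\Psi(X,\theta)],\qquad 0\le t\le1.
\]
We have $J_0(\hat\theta)=0$. Moving first $\theta$ (Condition~\ref{c3}) and then $t$
(Condition~\ref{c1}) gives
\begin{equation}\label{key}
\|J_t(\theta)\|\le q:=\frac{C_2\rho+2L_n/n}{\lambda}\le\eta-\frac{3L_n}{n\lambda}
\qquad\text{for }\theta\in\Theta,\ \|\theta-\hat\theta\|\le\rho.
\end{equation}
Both claims follow from this inequality.

Let $h_t=T(G_t)-\hat\theta$. The estimating equations at $G_t$ and at $F_n$, together
with (A), give
\[
h_t=h_t+M^{-1}\EE_{G_t}[\Psi(X,\hat\theta+h_t)]
=\frac tn\{\IF(z)-\IF(y)\}+\int_0^1J_t(\hat\theta+sh_t)\,h_t\,\mathrm ds.
\]
So if $\|h_t\|\le\rho$, then $\|h_t\|\le2\gamma/n+\eta\|h_t\|$, and hence
$\|h_t\|\le2\gamma/\{(1-\eta)n\}<\rho$. In particular $\|h_t\|$ never equals $\rho$.
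It vanishes at $t=0$ and is continuous by (B), so it stays below $\rho$. Taking $t=1$
proves the first claim.

Next, $J_1(\hat\theta')=I-M^{-1}M'$ and $M'\,\IF'(x)=\Psi(x,\hat\theta')$. Therefore
\[
\IF'(x)-\IF(x)=J_1(\hat\theta')\,\IF'(x)
+M^{-1}\{\Psi(x,\hat\theta')-\Psi(x,\hat\theta)\}.
\]
By \eqref{key}, (A) and $\|h_1\|\le3\gamma/n$, the right-hand side has norm at most
$q\gamma'+3L_n\gamma/(n\lambda)\le\eta\max(\gamma,\gamma')$. This holds for every
$x$, which proves the second claim.
\end{proof}

\begin{lemma}\label{gauss}
Let $a,a'\in\RR^p$ and $\sigma,\sigma'>0$ satisfy
$\min(\sigma,\sigma')\ge(1-\eta)\max(\sigma,\sigma')$ and $\|a-a'\|\le\mu\sigma'$.
Suppose that $\eta\le\min\{\xi,1/10\}$, $\mu\sqrt{2\ell}\le\varepsilon/4$ and
$\mu^2\le\varepsilon/8$. Then, for every measurable $\cO$,
\[
\PP(a+\sigma Z\in\cO)\le e^\varepsilon\,\PP(a'+\sigma'Z\in\cO)+\delta.
\]
\end{lemma}

\begin{proof}
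Put $s=\sigma/\sigma'$ and $u=(a-a')/\sigma'$. At the point $a+\sigma Z$, the
logarithm of the ratio of the two densities is
\[
\Lambda=\Big\{\frac{s^2-1}{2}\|Z\|^2-p\log s\Big\}+s\,u^TZ+\frac{\|u\|^2}{2}.
\]
Since $\EE[e^{\|Z\|^2/4}]=2^{p/2}\le e^{p/2}$, Markov's inequality gives
$\PP(\|Z\|^2>2p+4\ell)\le e^{-\ell}=\delta/2$. The normal tail bound gives
$\PP(u^TZ>\mu\sqrt{2\ell})\le\delta/2$. Suppose that neither event occurs. If
$s\le1$, the term in braces is at most $-p\log s\le\frac{10}{9}\eta p$. If $s>1$, it
is at most $(s-1)(s+1)(p+2\ell)\le\frac{10}{9}\eta\cdot\frac{19}{9}(p+2\ell)$. In both
cases it is at most $2.4\,\xi(p+2\ell)=0.6\,\varepsilon$. Consequently
\[
\Lambda\le0.6\,\varepsilon+\frac{10}{9}\cdot\frac\varepsilon4+\frac{\varepsilon}{16}
<\varepsilon.
\]
Thus the set where the density ratio exceeds $e^\varepsilon$ has probability at most
$\delta$ under the law of $a+\sigma Z$. Splitting $\cO$ along this set completes the
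proof.
\end{proof}

\section{Further discussion of the assumptions}

\subsection*{Removing the radius $r_2$}

Suppose that Conditions \ref{c2} and \ref{c3} also hold at the distributions $G_t$,
with the same constants. We show that \eqref{pair} then holds without the assumption
$\rho\le r_2$.

Choose an integer $k$ with $\rho/k\le r_2$. The distributions $G_{j/k}$,
$0\le j\le k$, are successive neighbors among data sets of size $kn$. Let $\lambda_j$,
$\gamma_j$ and $\eta_j=\eta\lambda/(k\lambda_j)$ be the values of $\lambda$, $\gamma$
and $\eta$ at the $j$th of them. When Lemma~\ref{stab} applies at step $j$,
\eqref{key} gives $\|I-M_{G_{j/k}}^{-1}M_{G_{(j+1)/k}}\|\le\eta_j$, and so
$\lambda_{j+1}\ge(1-\eta_j)\lambda_j=\lambda_j-\eta\lambda/k$. By induction
$\eta_j\le\eta/(k-j\eta)\le\eta$ for all $j<k$, and the lemma applies at every step.
Moreover
\[
\prod_{j=0}^{k-1}(1-\eta_j)\ge\prod_{j=0}^{k-1}\frac{k-(j+1)\eta}{k-j\eta}=1-\eta,
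\]
so that $\gamma_i\ge(1-\eta)\gamma_j$ for all $i$ and $j$. Each of the $k$ steps
therefore moves the estimator by at most $2\min(\gamma,\gamma')/\{(1-\eta)^2kn\}$,
and \eqref{pair} follows.

\subsection*{Unique roots}

If $\Theta=\RR^p$, $r_3=\infty$ and the estimating equation has a unique root at every
data set, then Lemma~\ref{stab} holds without (B). Indeed, by \eqref{key} the map
$\theta\mapsto\theta+M^{-1}\EE_{F_n'}[\Psi(X,\theta)]$ is an $\eta$-contraction on the
ball $\|\theta-\hat\theta\|\le\rho$. It maps this ball into itself because
$2\gamma/n+\eta\rho\le\rho$. Its fixed point is a root and hence equals $T(F_n')$.
This gives $\|h_1\|\le\rho$, which was the only purpose of (B).

\end{document}
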